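# Exact Disjoint-Support Factors under Finite-State Temporal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjoint-support basis assigns each of $p$ seasons to one of $k$ factors. Jha showed that an optimal one can be computed in time $O(p^{rk+4})$ for an $n\times p$ matrix of rank $r$. That algorithm treats the seasons independently, so it does not apply when a Markov prior links them. We remove this restriction and lower the exponent. For fixed $r$, $k$ and $\varepsilon>0$, and any prior with a fixed number of states, we compute a global optimum deterministically in $O(np+p^{(r-1)k+1+\varepsilon})$ real-RAM operations. The exponent does not depend on the number of states. The proof rests on a result about layered graphs of fixed width and length $p$ whose edge weights are bounded-degree polynomials in a fixed number $D$ of parameters. In such a graph, one can list $O(p^{D+\varepsilon})$ paths that include a best path for every parameter value. This count is optimal up to $\varepsilon$.

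## 1 Introduction

The yearly sales patterns of related items can often be described by a few shared curves. Jha [1] proposed giving these curves disjoint supports, so that they stay orthogonal on any short stretch of the year. Such a *DS*-basis divides the weeks among $k$ factors and fits a rank-one model to each part. Theorem 1 of [1] computes the best division for a matrix of rank $r$ in time $O(p^{rk+4})$.

On noisy data the best division can change factor from one week to the next. Section 4 of [1] therefore places a Markov prior on the supports. It notes that the exact algorithm then fails, and uses alternating minimization instead. The difficulty is that the factor chosen for one week now depends on all the other weeks. The relevant comparisons are between entire sequences of choices, and there are exponentially many of these.

In this paper we show that the exact result survives. For fixed $r$ and $k$, and any prior with a fixed number of states, an optimal *DS*-basis can be found in time $O(np+p^{(r-1)k+1+\varepsilon})$. This contains Theorem 1 of [1], with the exponent of $p$ lowered by $k+3-\varepsilon$. Without a prior, the exponent $(r-1)k+1$ already follows from a careful use of arrangements. Our main contribution is that every finite-state prior can be added at a cost of only $\varepsilon$ in that exponent.

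We assume that the matrix is fully observed. The model in [1] also has a second prior, on the smoothness of the amplitudes, which we cover only when the amplitudes come from a fixed finite set. The hidden constants are very large, and we report no experiments.

Sect. 2 gives the background. Sect. 3 states the results and reduces the main one to a question about paths, which Sect. 4 answers.

## 2 Background and Related Work

**Related Work** Asteris et al. [2] gave an approximation scheme for disjoint sparse components at fixed rank. Del Pia [3] solved that problem exactly with exponent $k^2(r^2+r)/2+O(1)$, and Han, Li and Li [4] reduced the exponent to $k(r^2+r+2)/2+1$. Bentert et al. [5] solve projective clustering exactly by enumerating sign conditions. None of these algorithms allows a temporal prior. Models with switching penalties are usually fitted by alternating minimization [1, 6]. We know of no earlier exact polynomial-time algorithm for the regularized problem.

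The question we reduce to concerns parametric shortest paths. For one parameter and linear weights, Gusfield's halving argument [7] gives $p^{O(\log q)}$ best paths in a graph of length $p$ and width $q$. Polynomial bounds with a width-dependent exponent also hold for bounded treewidth [8]. When the width is unbounded, the count can be superpolynomial [9]. Quasi-polynomial upper bounds are known for polynomial weights in one parameter and for linear weights in several [10, 11]. Polynomial bounds for parametric HMM inference [12] rely on small integer coefficients, which we do not have.

Several of our techniques come from earlier work. The induction in Sect. 4.2 is in the spirit of Simon's factorization forests [13]. Sect. 4.3 combines Cole's weighting of comparisons by depth [14] with recursive polynomial partitioning [15, 16]. Its pigeonhole step is modeled on block arguments for Davenport–Schinzel sequences [17].

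**Notation** We write $[n]=\{1,\dots,n\}$. The columns of $Y$ are $y_1,\dots,y_p$, and $Y_S$ consists of those indexed by $S$. The largest singular value is $\sigma_1$, with $\sigma_1(Y_\emptyset)=0$. The symbol $\log$ denotes the binary logarithm. The quantities $r,k,q,D,\delta$ and $\varepsilon\in(0,1)$ are constants. Time is measured on a real RAM that can find roots of polynomials of bounded degree.

**Tools** We use two known results.

*Fact 1* [18]. Given $N$ polynomials of bounded degree in $D$ variables, one can compute $O(N^D)$ points realizing all their sign vectors, together with those vectors, in time $O(N^{D+1})$.

*Fact 2* [15, 19]. There is a constant $C=C(D,\delta)\ge1$ with the following property. For every integer $E\ge1$ and every multiset of $N$ points in $\mathbb R^D$, there is a nonzero polynomial $g$ of degree at most $E$ such that:

- the set $\{g\ne0\}$ has at most $CE^D$ connected components;
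- each component contains at most $CN/E^D$ of the points;
- the zero set of any nonzero polynomial of degree at most $\delta$ meets at most $CE^{D-1}$ components.

For constant $E$, both $g$ and the component of each point can be computed deterministically in time $O(N)$, as follows. In [15], $g$ is a product of boundedly many factors, and each strict sign pattern of the factors holds $O(N/E^D)$ points. These sign cells form a range space of bounded dimension, with a subspace oracle given by Fact 1. Hence an $E^{-D}$-approximation of constant size can be computed in linear time [20]. Finding the factors for this sample, and the components of $\{g\neq0\}$, are problems of constant size [18]. Passing back to all $N$ points increases $C$ by at most one.

**Problem Statement** A *$q$-state prior* consists of a label map $\ell:[q]\to[k]$ and costs $c_t(v,v')\in\mathbb R\cup\{\infty\}$ for $t\in[p]$ and $v,v'\in[q]$. A state sequence $u=(u_0,\dots,u_p)$ has cost and supports
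$$c(u)=\sum_{t=1}^p c_t(u_{t-1},u_t),\qquad S_j(u)=\{t\in[p]:\ell(u_t)=j\}.$$
We assume that some sequence has finite cost. The task is to minimize $\|Y-WH\|_F^2+c(u)$ over $u$, $W\in\mathbb R^{n\times k}$ and $H\in\mathbb R^{k\times p}$, where row $j$ of $H$ vanishes outside $S_j(u)$. Equivalently, we maximize
$$\mathrm{val}(u)=\sum_{j=1}^k\sigma_1^2\big(Y_{S_j(u)}\big)-c(u).\tag{1}$$

Taking $q=k$, $\ell(j)=j$ and $c=0$ gives the problem in Theorem 1 of [1]. The normalization $HH^T=I$ used there amounts to requiring nonempty supports. It can be enforced for any prior by recording in the state which labels have appeared.

The Markov prior of [1], with persistence $\rho\in(0,1)$ and noise variance $\sigma^2$, charges $\beta=2\sigma^2\ln\frac{\rho(k-1)}{1-\rho}$ for each change of label. A fixed minimum run length, a fixed cap on the number of segments, and wrap-around at the end of the year also need only a constant number of states.

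## 3 Computing *DS*-Basis

### 3.1 *DS*-Basis for Low Rank Matrices

**Theorem 1 (Regularized *DS*-basis of a low rank matrix).** *Fix $r,k,q$ and $\varepsilon>0$. Given an $n\times p$ matrix $Y$ of rank $r$ and a $q$-state prior, an optimal regularized DS-basis can be computed deterministically in time $O(np+p^{(r-1)k+1+\varepsilon})$.*

A *trellis* of width $q$ and length $p$ has layers $0,\dots,p$ of $q$ vertices each, and all edges from each layer to the next. Each edge $e$ carries a polynomial $f_e(\theta)$ of degree at most $\delta$ in $\theta\in\mathbb R^D$.

**Theorem 2 (Listing the best paths of a trellis).** *Fix $q,D,\delta\geq1$ and $\varepsilon>0$. In deterministic time $O(p^{D+1+\varepsilon})$, one can list $O(p^{D+\varepsilon})$ paths from layer $0$ to layer $p$ such that, for every $\theta$, some listed path maximizes $\sum_e f_e(\theta)$.*

Such a list may need $\Omega(p^D)$ paths. Take $q=2$ and index the steps by pairs $(i,j)\in[D]\times[p/D]$. Let entering the first vertex earn $\theta_i-j$, and let entering the second earn $0$. Each of the $(p/D+1)^D$ open grid cells then requires a different path.

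Algorithm 1 derives Theorem 1 from Theorem 2.

```
Input: Y of rank r, number of factors k, a q-state prior
Output: W, H
build the trellis with edge polynomials (2)
L ← the list of paths from Theorem 2
u ← a member of L maximizing val(u)
row j of H ← top right singular vector of Y on S_j(u), zero elsewhere
W ← Y Hᵀ
return W, H
```
**Algorithm 1:** Computing a regularized *DS*-basis

*Proof of Theorem 1.* If $r=1$, the first term of (1) is constant and ordinary dynamic programming suffices. So let $r\ge2$.

Replace each infinite cost by a number larger than $\|Y\|_F^2+2p\,c_{\max}$, where $c_{\max}$ bounds the absolute values of the finite costs. No optimal sequence uses such a transition. In time $O(np)$, compute an orthonormal basis $U$ of the column space of $Y$ and the vectors $U^Ty_t$.

Let $D=(r-1)k$ and $\theta=(\theta_1,\dots,\theta_k)$, with each $\theta_j\in\mathbb R^{r-1}$. Put
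$$w_j=\frac{U(1,\theta_j)}{\sqrt{1+\|\theta_j\|^2}},\qquad a_{tj}(\theta)=(w_j^Ty_t)^2,\qquad \Delta(\theta)=\prod_{j}(1+\|\theta_j\|^2).$$
Give the edge from $v$ to $v'$ at step $t$ the polynomial
$$\Delta(\theta)\,\big(a_{t,\ell(v')}(\theta)-c_t(v,v')\big),\tag{2}$$
which has degree at most $2k$. Since $\Delta>0$, a best path at $\theta$ maximizes $G(u,\theta)=\sum_t a_{t,\ell(u_t)}(\theta)-c(u)$.

The vectors $\pm w_j$ are dense in the unit sphere of the column space, so $\mathrm{val}(u)=\sup_\theta G(u,\theta)$. Therefore
$$\max_u \mathrm{val}(u)=\sup_\theta\max_u G(u,\theta)=\sup_\theta\max_{u\in L}G(u,\theta)=\max_{u\in L}\mathrm{val}(u).\tag{3}$$
Each value $\mathrm{val}(u)$ takes $O(p)$ time, using $k$ eigenproblems of size $r\times r$. ∎

**Implications for smooth amplitudes.** Restrict the entries of $H$ in model (3) of [1] to a fixed finite set, and take the $w_j$ to be unit vectors. The objective is then
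$$\sum_t\|y_t-w_{x_t}H_{x_t,t}\|^2+\lambda^{-1}\sum_{t>1}\|h_t-h_{t-1}\|^2+\beta\,\big|\{t>1:x_t\ne x_{t-1}\}\big|,$$
where $x_t$ is the active factor and $h_t$ is column $t$ of $H$. For $r\geq2$, it can be minimized within the same time bound.

Use the pairs $(x_t,h_t)$ as states. For a fixed path, an optimal $w_j$ points along $\sum_{x_t=j}H_{j,t}y_t$, so it can be taken in the column space. Parametrize it as $w_j=U(2\theta_j,1-\|\theta_j\|^2)/(1+\|\theta_j\|^2)$. Multiplying by $\Delta$ again gives polynomial edge weights, and the argument in (3) applies.

### 3.2 Implications for Sparse PCA

The same parametrization lowers the exponents of [3, 4] from quadratic to linear in $r$. There is no temporal prior in this result.

**Theorem 3 (Disjoint sparse components).** *Fix $r$ and $k$. For $Y$ of rank $r$ and any positive integer $s$, the sum $\sum_j\sigma_1^2(Y_{S_j})$ can be maximized over disjoint sets $S_1,\dots,S_k$ of size at most $s$ in time $O(np+p^{rk+1})$.*

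*Proof.* For fixed $\theta$, choosing the sets is a transportation problem with profits $a_{tj}(\theta)$, and it has an integral optimum. By duality, a feasible assignment is optimal exactly when there are prices $\xi\in\mathbb R^k_{\ge0}$ satisfying two conditions:

- each column takes a best option, where factor $j$ is worth $a_{tj}-\xi_j$ and staying unused is worth $0$;
- $|S_j|=s$ whenever $\xi_j>0$.

After multiplication by $\Delta$, these conditions depend only on the signs of $O(p)$ polynomials in the $rk$ variables $(\theta,\xi)$. Enumerate their sign vectors by Fact 1. For each one with $\xi\ge0$, find a feasible assignment meeting the conditions, if there is one. Grouping the columns by their sets of best options makes this a flow problem of constant size, so finding and evaluating the assignment takes $O(p)$ time. The resulting list contains an optimal assignment for every $\theta$, and the argument in (3) finishes the proof. ∎

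## 4 Adding Temporal Regularization

We now prove Theorem 2. We first show that, at any given $\theta$, the best path is found by a shallow program of nearly linear size. We then list the outputs of such a program as $\theta$ varies.

Append layers with zero weights so that $p$ is a power of two, and put
$$m=2^{\lceil\sqrt{\log p}\,\rceil}.$$
Note that $m^{O(1)}=p^{o(1)}$.

### 4.1 Selection Programs

The *weight* of a multiset of edges at $\theta$ is the sum of its $f_e(\theta)$, followed by its vector of edge multiplicities. Weights are compared lexicographically. This order respects addition, and distinct paths have distinct weights. Hence the best path between two vertices is unique, and its subpaths are best paths.

A *table* between two layers gives, for each pair of end vertices, a path or the value *void*. Void is lighter than everything else. The *product* of consecutive tables takes the heaviest concatenation for each pair. For an interval $I=[t,t']$ of length $|I|=t'-t$, let $P(I)$ be its table of best paths. The product of the tables $P$ of consecutive intervals is the table $P$ of their union.

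A *selection program* consists of zero or more *nodes*, followed by an ordinary computation on their results that has no access to $\theta$. Each node has one or more *slots*. A slot is itself a selection program, whose output is a multiset of edges or void. The result of a node is the heaviest of its slots' outputs at $\theta$, with remaining ties broken by slot number.

The nesting of nodes and slots is fixed in advance, and nothing is shared. Two slots that need the same object each contain a program for it. We measure a program in three ways:

- its *size* is the number of slots plus the total time allowed for ordinary computations;
- its *depth* is the nesting depth of its nodes;
- its *arity* is the largest number of slots in a node.

An ordinary computation that exceeds its time or receives malformed data returns void.

An interval is *dyadic* if it has the form $[a2^i,(a+1)2^i]$. A *block* is a dyadic interval whose length is a power of $m$. Consider objects $X(I)$ that depend on $\theta$ and are indexed by dyadic intervals or by blocks. We call $X$ *cheap* if each $X(I)$ has a program of size $|I|m^{O(1)}$, depth $O(\log m)$ and arity $m^{O(1)}$. A bounded tuple of cheap objects is cheap.

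**Lemma 4 (Closure).** *If $X$ is cheap, then so are the following.*

*(a) The collection of all $X(J)$ with $J\subseteq I$.*

*(b) The heaviest of $m^{O(1)}$ multisets of edges, each computable from $X(I)$ in time $|I|m^{O(1)}$.*

*(c) The product of at most $m^{O(1)}$ consecutive tables within $I$, each computable from $X(I)$ in time $|I|m^{O(1)}$.*

*Proof.* For (a), the lengths of the dyadic subintervals of $I$ sum to at most $|I|(1+\log p)$. For (b), use one node and place a copy of the program for $X(I)$ in each slot.

For (c), pad with identity tables to a fixed number of factors, and multiply along a balanced binary tree. One product needs $q^2$ nodes of $q$ slots, with programs for both factors in each slot. Each of the $O(\log m)$ levels therefore adds one to the depth and multiplies the size by a constant. ∎

### 4.2 Best Paths Are Cheap

**Proposition 5.** *The tables $P(I)$ are cheap.*

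Let $V_I(\tau)$ be the set of vertices in layer $\tau$ used by the paths of $P(I)$. Define the *bottleneck* of $I$ as $b(I)=\min_{\tau\in I}|V_I(\tau)|$. Since subpaths of best paths are best,
$$J\subseteq I\quad\Longrightarrow\quad V_I(\tau)\subseteq V_J(\tau)\ \text{ for }\tau\in J,\quad\text{and}\quad b(I)\le b(J).\tag{4}$$

Fix $\kappa\in[q]$. A *seed* is a minimal dyadic interval with bottleneck at most $\kappa$. Seeds have disjoint interiors. The *anchor* of a seed $J$ is the first layer $\tau$ with $|V_J(\tau)|=b(J)$, and its *anchor set* is $V_J(\tau)$. Both end layers of $J$ use all $q$ vertices, so the anchor is never the right end. Distinct seeds therefore have distinct anchors.

For two consecutive seeds, let $J^*$ be the smallest interval containing both. Their *links* are the restrictions of the paths in $P(J^*)$ to the stretch between the two anchors. By (4), each link is a best path from one anchor set to the other. Their *matching* is a heaviest set of links that pairs the two anchor sets bijectively, with ties broken by a fixed rule. It is empty if no such set exists.

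A link outside the matching is a *jump*. A *route* is a concatenation of links.

**Lemma 6 (Best paths make few jumps).** *Suppose a dyadic interval $B$ contains a seed and $b(B)\ge\kappa$. Between the first and last anchors of the seeds in $B$, every path of $P(B)$ is a route with at most $F=q^4\,q!$ jumps.*

*Proof.* Let the anchors be $\tau_1<\tau_2<\cdots$, with anchor sets $V_1,V_2,\dots$. By (4), $V_B(\tau_i)\subseteq V_i$. Also $|V_i|\le\kappa\le b(B)$. Hence $V_B(\tau_i)=V_i$, and this set has exactly $\kappa$ elements. A path of $P(B)$ restricts to a path of each $P(J^*)$, so it follows links.

Partition the $q^2$ paths of $P(B)$ according to their vertex at $\tau_i$. Two best paths that meet twice coincide in between. So the indices at which two given paths share a class form an interval. The partition therefore changes at fewer than $q^4$ steps $i\to i+1$, and the remaining steps form at most $q^4$ runs.

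Fix a run. Along it, the paths in each class coincide. This gives $\kappa$ best paths, which we call *channels*, and they occupy every anchor set of the run bijectively. The links of the channels form a perfect matching at each step $i$ of the run. So the chosen matching at step $i$ is nonempty and at least as heavy. Label the anchor vertices by their channels, so that the chosen matching becomes a permutation $\pi_i$. There is at most one link between two vertices, so a jump can occur at step $i$ only if $\pi_i\ne\mathrm{id}$.

Suppose $\kappa!$ steps of the run have $\pi_i\neq \mathrm{id}$. Among the $\kappa!+1$ partial products of these permutations, two are equal. So on some stretch of the run, the permutations are not all the identity, but their product is.

Following the chosen matchings along this stretch gives $\kappa$ paths. Each has the same two ends as the corresponding piece of a channel, and their total weight is at least that of these pieces. Each piece is the unique best path between its ends, so the new paths must equal the pieces. This contradicts $\pi_i\ne\mathrm{id}$.

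Thus each run has at most $q!-1$ steps with jumps. The total is at most $q^4+q^4(q!-1)=F$. ∎

*Proof of Proposition 5.* Call a dyadic interval *$\kappa$-visible* if it has length one or both its halves have bottleneck at least $\kappa$. Let $X_\kappa(I)$ list the $\kappa$-visible dyadic intervals $J\subseteq I$, together with their tables $P(J)$.

The object $X_{q+1}$ involves only single edges, so it is cheap. The object $X_1(I)$ contains $P(I)$. It suffices to show that if $X_{\kappa+1}$ is cheap, then so is $X_\kappa$.

By (4), $X_{\kappa+1}(I)$ identifies the seeds in $I$ and contains their tables. It also contains the table of every dyadic subinterval that contains no seed, since such an interval has bottleneck above $\kappa$.

*Step 1: links and matchings.* Let $J$ be a dyadic interval with seeds in both halves. Take the last seed of the left half and the first seed of the right half. Their interval $J^*$ is tiled by these two seeds and $O(\log p)$ dyadic intervals containing no seed. All these tables belong to $X_{\kappa+1}(J)$. So the links are cheap by Lemma 4(c), and the matching is cheap by Lemma 4(b).

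Every consecutive pair of seeds arises in this way from the smallest dyadic interval containing it. Let $\Lambda(I)$ consist of $X_{\kappa+1}(I)$ and all links and matchings between seeds in $I$. By Lemma 4(a), $\Lambda$ is cheap.

*Step 2: routes with few jumps.* For $s=0,\dots,F$ and each block $B$ containing a seed, we construct a cheap table $T_s(B)$ of routes from its first anchor to its last. It will have the following property.

> $(*)$ For every route between these anchors with at most $s$ jumps, the entry of $T_s(B)$ with the same ends is at least as heavy.

If $B$ contains no seed, $T_s(B)$ is void. The table $T_0(B)$ follows the matchings, and is read off from $\Lambda(B)$. If $|B|=1$, set $T_s(B)=T_0(B)$.

Otherwise, split $B$ into $m$ child blocks $B_1,\dots,B_m$. Every seed in $B$ lies in one child or is a union of several children. So the anchors form at most $m$ consecutive groups: one for each child containing seeds, and a singleton for each larger seed. A route across $B$ thus consists of at most $2m$ pieces, each a route across a child or a link between groups.

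For $s\ge1$, the entry $(v,v')$ of $T_s(B)$ is the result of a node with $m+1$ slots.

- Slot $0$ multiplies, in order, the tables $T_{s-1}(B_a)$ of the children containing seeds and the tables of links between groups. It returns entry $(v,v')$.
- Slot $a\in[m]$ follows the matchings forward from $v$ to the first anchor of $B_a$, and backward from $v'$ to the last anchor of $B_a$. It joins the two parts by the corresponding entry of $T_s(B_a)$. It returns void if any of this is impossible.

Consider a route with at most $s$ jumps. If its piece in some child $B_a$ has $s$ jumps, then it has no others, and slot $a$ is at least as heavy. Otherwise slot $0$ is at least as heavy. This proves $(*)$ by induction.

Suppose $T_{s-1}$ is cheap. By Lemma 4, everything in these slots is cheap except possibly the calls to $T_s(B_a)$. There is at most one such call per slot. The size $z$ of the program therefore satisfies
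$$z(|B|)\le q^2m\,z(|B|/m)+|B|\,m^{O(1)}.$$
The recursion has at most $\log p/\log m\le\log m$ levels. Hence $z(|B|)\le|B|\,(2q^2)^{\log m}m^{O(1)}=|B|m^{O(1)}$. The depth $h$ satisfies $h(|B|)\le1+\max\{h(|B|/m),O(\log m)\}$, so it is $O(\log m)$. Thus $T_s$ is cheap. Since $F$ is a constant, $T_F$ is cheap.

*Step 3: blocks.* We define a table $M(B)$ for each block $B$. If $B$ contains no seed, let $M(B)=P(B)$, which belongs to $X_{\kappa+1}(B)$.

Otherwise, compute $P$ on the interval from the left end of $B$ to the right end of its first seed, as in Step 1. Cut these paths at the first anchor to obtain a table. Obtain a table from the last anchor to the right end of $B$ symmetrically. Let $M(B)$ be the product of the first table, $T_F(B)$ and the second table.

By Lemma 4, $M$ is cheap. If $b(B)\ge\kappa$, then Lemma 6 and $(*)$ give $M(B)=P(B)$.

*Step 4: dyadic intervals.* A dyadic interval $J$ with $|J|>1$ is tiled by at most $m$ equal blocks, each lying within a half of $J$. Let $M'(J)$ be the product of their tables $M$. If $J$ is $\kappa$-visible, these blocks have bottleneck at least $\kappa$ by (4), so $M'(J)=P(J)$.

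The collection of all $M'(J)$ with $J\subseteq I$ is cheap. We recover $X_\kappa(I)$ from it in order of increasing length, starting from the unit intervals. If $J$ is $\kappa$-visible, we have $P(J)$ and can compute $b(J)$. If it is not, then $b(J)<\kappa$ by (4). In both cases we learn whether $b(J)\ge\kappa$, which decides visibility at the next length.

So $X_\kappa$ is cheap. The induction has only $q$ steps, which completes the proof. ∎

### 4.3 Listing the Outputs

By Proposition 5 and one further node, the best path from layer $0$ to layer $p$ has a program of size $p^{1+o(1)}$, depth $O(\sqrt{\log p})$ and arity $p^{o(1)}$. We now run this program without knowing $\theta$, branching on the possibilities.

**Configurations** A *configuration* keeps a list of slots at every node. A slot is *ready* when all nodes inside it are settled, and its output is then computed. A node is *settled* when all its slots are ready and its list has exactly one member, whose output is taken as the result.

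To *close* a configuration, repeatedly append each newly ready slot to the list of its node. We start by closing the configuration in which all lists are empty.

A configuration is *valid for $\theta$* if two conditions hold:

- every ready slot has its true output at $\theta$;
- at every node with a ready slot, the list contains the ready slot that is best at $\theta$.

Closing preserves validity, and the initial configuration is valid for all $\theta$.

The *difference polynomials* of a configuration are the nonzero differences between the polynomials of two non-void members of one list. Their signs at a point determine the winner of every list.

**Potential** Let $C$ be the constant of Fact 2. Fix an integer $E>8C^2$ so large that
$$4CE^D\le\big(E/(8C^2)\big)^{D+\varepsilon/2}.\tag{5}$$
Put $Q=\lfloor CE^D\rfloor$, $K=Q2^Q$ and $R=4\cdot2^{(\log p)^{1/4}}$. A node $v$ enclosed by $d$ other nodes has weight $\omega_v=(2KR)^d$. If $s_v$ is the length of its list, the *potential* of the configuration is
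$$\Phi=\sum_v\omega_v\,\varphi(s_v),\qquad \varphi(s)=s\min(s-1,K).$$
We have $\varphi(0)=\varphi(1)=0$ and $\varphi(s)\ge s$ for $s\ge2$. Each increment of $\varphi$ lies between $0$ and $2K$.

To *restrict* a configuration to a point set $A$, keep in each list only the members that win it at some point of $A$. Write $\Phi(A)$ for the potential after restriction and before closing.

**Lemma 7 (Shrinking the lists).** *Suppose there are $N\geq1$ difference polynomials, and none vanishes at a point of the finite nonempty set $A$. In time $O(N|A|)$, once the winners at the points of $A$ are known, one can find $A'\subseteq A$ with*
$$|A'|\ge\frac{|A|}{4CE^D},\qquad \Phi(A')\le\frac{8C^2}{E}\,\Phi(A).$$

Here difference polynomials are counted once for each pair of list members.

*Proof.* Surround each point of $A$ by a grid with $2E$ values per coordinate, so small that no difference polynomial changes sign on it. A suitable spacing can be read from the Taylor coefficients at the point. Apply Fact 2 to all $Z=(2E)^D|A|$ grid points.

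A nonzero polynomial of degree at most $E$ vanishes on at most half of each grid. So the components together hold at least $Z/2$ points. Call a component *heavy* if it holds at least $Z/(4CE^D)$ points. The others hold at most $Z/4$ points in total, so there are at least $E^D/(4C)$ heavy components.

For a component $O$, let $A_O$ be the set of points of $A$ whose grids meet $O$. If $O$ is heavy, then $|A_O|\ge|A|/(4CE^D)$.

Fix one list, restricted to $A$, with $s$ members. For a member $a$, let $\Omega_a$ be the set of components $O$ such that $a$ wins somewhere on $A_O$. Let $s_O$ be the number of members $a$ with $O\in\Omega_a$. Put $\chi=CE^{D-1}$.

If $a\neq a'$ and $O\in\Omega_a\cap\Omega_{a'}$, then each of the two members beats the other somewhere in $O$. So their polynomials differ, and the difference has a zero in the connected set $O$. Fact 2 gives $|\Omega_a\cap\Omega_{a'}|\le\chi$. Summing over pairs,
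$$\sum_O s_O(s_O-1)\le\chi\,s(s-1).\tag{6}$$

The same bound shows that if $|\Omega_a|>\chi$, then no other member has the same set as $a$. There are at most $2^Q$ sets of components, so at most $2^Q$ members have $|\Omega_a|>\chi$. Hence
$$\sum_O s_O=\sum_a|\Omega_a|\le\chi s+Q2^Q=\chi s+K.\tag{7}$$

If $s\le K+1$, then (6) gives $\sum_O\varphi(s_O)\le\chi\varphi(s)$. If $s>K+1$, then (7) gives $\sum_O\varphi(s_O)\le K(\chi s+K)\le2\chi\varphi(s)$. Summing over all lists,
$$\sum_O\Phi(A_O)\le2\chi\,\Phi(A).$$
Take $A'=A_O$ for the heavy component of least potential. ∎

Apply Lemma 7 repeatedly, $\lceil\log R/\log(E/(8C^2))\rceil$ times. By (5), this yields a subset containing an $\Omega(R^{-D-\varepsilon/2})$ fraction of $A$, with potential at most $\Phi/R$. Remove this subset and repeat on the remaining points. We obtain a partition of $A$ into
$$O\big(R^{D+\varepsilon/2}\log(2|A|)\big)\ \text{ parts, each of potential at most }\Phi/R.\tag{8}$$
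If there are no difference polynomials, every list has a constant winner, and one part suffices. Algorithm 2 branches on these parts.

```
Input: a closed configuration
Output: a list of paths
if Φ = 0 then return the program's output, if it is a path from layer 0 to p
A ← one point for each strict sign vector of the difference polynomials
partition A as in (8)
for each part A' do
    restrict a copy of the configuration to A', close it, and recurse
end
return all paths found
```
**Algorithm 2:** Listing the outputs of a selection program

*Proof of Theorem 2.* We run Algorithm 2 from the initial configuration.

*Progress.* In a closed configuration, every unready slot contains a node whose list has at least two members. To see this, take a deepest unsettled node inside the slot. All its slots are ready, and restriction never empties a list. The same argument shows that $\Phi=0$ only when every node is settled.

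Restriction lowers the potential to at most $\Phi/R$. Closing then adds at most $2K\omega_v$ for each newly ready slot of a node $v$. Charge this amount to a node $v'$ inside the slot whose list had at least two members before the restriction. The node $v'$ lies in only one slot of each enclosing node, so its total charge is at most
$$2K\omega_{v'}\sum_{j\ge1}(2KR)^{-j}\le\frac{2\omega_{v'}}R\le\frac{\omega_{v'}\varphi(s_{v'})}R.$$
Every recursive call therefore has potential at most $2\Phi/R$.

*Number of calls.* The initial potential is at most $p^{1+o(1)}(2KR)^{O(\sqrt{\log p})}=p^{1+o(1)}$, and a nonzero potential is at least $1$. So the recursion depth $h_{\max}$ is $O((\log p)^{3/4})$, and $R^{h_{\max}}\le p^{1+o(1)}$. In particular $(\log p)^{O(h_{\max})}=p^{o(1)}$.

The sets $A$ have polynomial size. By (8), there are at most $R^{h(D+\varepsilon/2)}p^{o(1)}$ calls at depth $h$. The total number of calls, and hence of listed paths, is at most $p^{D+\varepsilon/2+o(1)}$.

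*Time.* At depth $h$, the lists with two or more members have total length at most $\Phi\le p^{1+o(1)}/R^h$. The arity is $p^{o(1)}$, so they give at most $p^{1+o(1)}/R^h$ pairs. Computing $A$ by Fact 1, finding the winners and partitioning $A$ then take time $p^{D+1+o(1)}/R^{h(D+1)}$. Summed over all calls, this is at most $p^{D+1+o(1)}$.

Copying and closing a configuration takes time $p^{1+o(1)}$, by the bounds on size and arity. This includes comparing the multiplicity vectors used to break ties. The total time is therefore $O(p^{D+1+\varepsilon})$.

*Correctness.* Let $\theta$ avoid the zeros of the finitely many difference polynomials met during the run. Suppose a configuration is valid for $\theta$. Some point of $A$ has the same sign vector as $\theta$, and restricting to the part containing it preserves validity. So some final configuration is valid for $\theta$, and it outputs the best path at $\theta$.

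Such points $\theta$ are dense. The maximum of $\sum_e f_e(\theta)$ over the listed paths and the maximum over all paths are both continuous in $\theta$. Hence they agree everywhere. ∎
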